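# Regularized Bayesian A-Optimal Design: The Optimal Profit Guarantee for Vector-Valued Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $h=f-c$, where $f$ is the variance reduction in an explicitly given Gaussian linear model and $c$ is a modular cost. Existing guarantees depend on the submodularity ratio of $f$, which can be arbitrarily small even for an isotropic prior.

For vector-valued measurements and priors of condition number at most $\kappa$, we determine the best profit that can be guaranteed against every set $T$ in terms of $f(T)$ and $c(T)$. It is an explicit function $\Pi_\kappa$ with three regimes, and for isotropic priors it equals $(\sqrt{f(T)}-\sqrt{c(T)})_+^2$. For fixed $\kappa$ and $\epsilon$, a randomized algorithm attains it in expectation, up to $\epsilon f(T)$, with $O(n\log n)$ leverage-score evaluations. Exceeding it by $\epsilon f(T)$ is NP-hard at every positive cost-to-utility ratio. The hard instances have unbounded signal-to-noise ratio and a large constant number of outputs per measurement.

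For scalar measurements we attain the same guarantee deterministically. We also give a polynomial-time algorithm with profit arbitrarily close to $h(T)-\sqrt{2\kappa f(T)c(T)}$, and show that the factor $\sqrt2$ cannot be reduced unless P = NP.

## 1 Introduction

An experimenter who pays for each measurement wants the set whose information is worth the most after its cost is subtracted. When information is valued by the drop in mean squared error, this is Bayesian A-optimal design with costs. The utility is not submodular. It is the application that Harshaw et al. (2019) and Zhu, Basu and Pavan (2024) use to motivate and test regularized *weakly* submodular maximization.

**Driving Problem.** A parameter $\theta\in\mathbb R^d$ has prior $\mathcal N(0,\Sigma)$. Measurement $i\in V=[n]$ costs $c_i\ge0$ and returns $X_i\theta$ plus independent standard Gaussian noise. The rows of $X_i$ are its *outputs*. It is *scalar* if it has a single output $x_i^\top$. Put
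$$M_S=\Sigma^{-1}+\sum_{i\in S}X_i^\top X_i,\qquad f(S)=\operatorname{tr}\Sigma-\operatorname{tr}M_S^{-1}.$$
The problem is to maximize the profit $h(S)=f(S)-c(S)$ over all $S\subseteq V$.

**State of the Art Algorithms.** For monotone submodular $f$, ROI-Greedy (Jin et al., 2021) obtains the tight bound
$$h(\mathrm{OPT})-c(\mathrm{OPT})\ln\frac{f(\mathrm{OPT})}{c(\mathrm{OPT})}.$$
This is positive whenever some set is profitable. For utilities with submodularity ratio $\gamma$, the randomized algorithm UDG of Harshaw et al. obtains $(1-e^{-\gamma})f(\mathrm{OPT})-c(\mathrm{OPT})$. Zhu et al. ask for a guarantee like that of ROI-Greedy in nearly linear time, and propose the deterministic algorithm UP.

**The Obstacle.** The bounds stated for UDG and UP are vacuous when $\gamma f(\mathrm{OPT})\le c(\mathrm{OPT})$, and $\gamma$ can be tiny. Take $\Sigma=I_2$, $x_0=(\omega,0)$ and $x_\pm=(\omega^3,\pm\omega)$. Given $x_0$, each of $x_\pm$ gains $O(\omega^{-2})$, while the two together gain $1-o(1)$. Hence $\gamma=O(\omega^{-2})$.

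The example also shows that an outdated marginal gain need not bound the current one. The analysis of UP uses such a bound, so we do not rely on it.

This leaves the following question: *what replaces the ROI bound for A-optimal design, and can it be attained with nearly linearly many evaluations?*

**Our Contributions.** Suppose that $\Sigma$ has condition number at most $\kappa$. Define
$$\Pi_\kappa(F,C)=\begin{cases}0,&F\le\kappa C,\\[2pt] \tfrac14\big(\sqrt{2F-(2\kappa-1)C}-\sqrt C\big)^2,&\kappa C\le F\le(3\kappa-2\sqrt\kappa)C,\\[2pt] \big(\sqrt{F+(\sqrt\kappa-1)^2C}-\sqrt{\kappa C}\big)^2,&F\ge(3\kappa-2\sqrt\kappa)C.\end{cases}$$

1. We obtain expected profit $\Pi_\kappa(f(T),c(T))-\epsilon f(T)$ against every set $T$, including $\mathrm{OPT}$ (Theorem 1). Neither the guarantee nor the number of evaluations depends on $\gamma$ or on the signal-to-noise ratio.
2. For vector-valued measurements of unrestricted signal-to-noise ratio, it is NP-hard to beat this curve at any point (Theorem 7).
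3. For scalar measurements, we attain the curve deterministically (Theorem 5).
4. As $C/F\to0$, the loss $F-\Pi_\kappa$ is asymptotic to $2\sqrt{\kappa FC}$. For scalar measurements, the optimal coefficient of $\sqrt{\kappa FC}$ is exactly $\sqrt2$ (Theorems 6 and 8). The logarithmic loss of ROI-Greedy is NP-hard to achieve even with scalar measurements and $\Sigma=I$.

We do not determine the whole curve for scalar measurements. Also, on instances with large $\gamma$, the earlier bounds can be better than ours.

**Table 1.** Guarantees against a set of utility $F$ and cost $C$. Terms in $\epsilon$ are omitted, $\kappa$ and $\epsilon$ are fixed, and $\rho$ is the signal-to-noise ratio. UDG and UP evaluate $f$, while our algorithms use the matrices.

| Algorithm | Bound | Evaluations | Measurements | Deterministic? |
|---|---|---|---|---|
| UDG | $(1-e^{-\gamma})F-C$ | $O(n)$ | any | no |
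| UP (as stated) | $\gamma F-C-\frac C\gamma\ln\frac FC$ | $O(n\log\frac n\gamma)$ | any | yes |
| Theorem 1 | $\Pi_\kappa(F,C)$ | $O(n\log n)$ | any | no |
| Theorem 5 | $\Pi_\kappa(F,C)$ | $O(n\log(2+n\rho))$ | scalar | yes |
| Theorem 6 | $F-C-\sqrt{2\kappa FC}$ | polynomial | scalar | yes |

### 1.1 Related Works

Guarantees that depend on the ratio of utility to cost go back to Feige et al. (2013). Chen and Kuhnle (2026) give curvature-based bounds for submodular utility minus cost. The hardness result of Harshaw et al. concerns value oracles for general weakly submodular functions, so it does not apply to explicit design instances.

**Experimental Design.** Bian et al. (2017), Chamon and Ribeiro (2017), and Thiery and Ward (2022) analyze constrained A-optimal design through approximate submodularity. Chamon and Ribeiro allow vector-valued measurements. Nikolov et al. (2019), Madan et al. (2019), Dereziński et al. (2020) and Mussmann (2026) study minimizing the remaining variance under a cardinality constraint. Bansal and Xu (2026) prove hardness for variance minimization under partition constraints.

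**Borrowed Tools.** Our scores are ridge leverage scores (Alaoui and Mahoney, 2015). Bounding welfare through players who do not regret their choices follows Vetta (2002) and Roughgarden (2015). Our update is the multiplicative rule of Cesa-Bianchi et al. (2007). Theorem 5 uses a log-determinant potential, as in local search for D-optimal design (Madan et al., 2019). Theorem 6 rounds with the regularized determinantal process of Dereziński et al. The reduction uses the rank-preserving map of Gabizon and Raz (2008).

## 2 Preliminaries

**Notations.** We write $x_+=\max\{x,0\}$, and $p(S)=\sum_{i\in S}p_i$ for a vector $p$. Throughout we assume
$$I\preceq\Sigma\preceq\kappa I.$$
Any prior of condition number at most $\kappa$ takes this form after a change of units, which scales $f$, $c$ and $\Pi_\kappa$ by a common factor. Inputs are rational and written in binary. For scalar measurements, $\rho=\max_i x_i^\top\Sigma x_i$.

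**Definition 1 (Score and effective dimension).** The *score* of $i$ at $S$ and the *effective dimension* of $S$ are
$$\ell(i\mid S)=\operatorname{tr}\big(X_iM_{S\cup\{i\}}^{-1}X_i^\top\big),\qquad g(S)=\operatorname{tr}\big(I-\Sigma^{-1}M_S^{-1}\big).$$
We also put $u=f-g$. The score $\ell(i\mid S)$ does not depend on whether $i\in S$.

**Evaluations.** An evaluation is the computation of one score or one value of $h$. It needs at most one inversion of a $d\times d$ matrix.

## 3 The Algorithm and Approximation Results

### 3.1 Overview and Techniques

Marginal gains of $f$ can grow as the solution grows, but scores only shrink. Scores also have two further properties. The scores inside $S$ add up to $g(S)\le f(S)$, and the scores outside $S$ bound what can still be gained.

We therefore give each measurement a price $p_i$ proportional to its cost. We look for a distribution under which, on average, selected measurements earn their price and unselected ones do not exceed it. The first condition bounds the cost, and the second bounds the utility that is missed. Applying the second condition to $g$ and $u$ separately produces the three regimes of $\Pi_\kappa$.

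**Our Algorithm.** Each measurement keeps odds of being selected. It raises them when its score exceeds its price and lowers them otherwise. Scores are truncated, which keeps the number of rounds independent of the sizes of the entries.

> **Algorithm 1.**
>
> 1. Set $\delta=1/\lceil10\kappa/\epsilon\rceil$, $\eta=\delta^3$ and $R=\lceil\delta^{-4}\ln(1+n/\delta)\rceil$.
> 2. For each $\tau\in\{\delta,2\delta,\dots,1\}$:
>    - Set $p_i=c_i/((1-\delta)\tau)$. Call $i$ *live* if $0<p_i\le\ell(i\mid\emptyset)$. Give each live $i$ the odds $o_i^1=\delta/n$.
>    - For $t=1,\dots,R$:
>      - Form $S_t$ from all $i$ with $p_i=0$, together with each live $i$ independently with probability $y_i^t=o_i^t/(1+o_i^t)$.
>      - For each $i$ with $p_i>0$, set $a_i^t=\min\{\ell(i\mid S_t)/p_i,\,1/\delta\}$.
>      - For each live $i$, set $o_i^{t+1}=o_i^t\,(1+\eta(a_i^t-1))$.
> 3. Return the most profitable set $\tilde S$ among $\emptyset$, the singletons and all sampled sets.

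**Theorem 1.** *Let $I\preceq\Sigma\preceq\kappa I$ and $\epsilon\in(0,1)$, and let the measurements have any number of outputs. Algorithm 1 makes $O(n(\kappa/\epsilon)^5\log(2n\kappa/\epsilon))$ evaluations, and for every $T\subseteq V$,*
$$\mathbb E\,h(\tilde S)\ge\Pi_\kappa(f(T),c(T))-\epsilon f(T).$$

### 3.2 Theoretical Analysis of Theorem 1

Lemma 2 collects the properties of scores. Lemma 3 expresses $\Pi_\kappa$ as a min-max value. Lemma 4 shows that the two price conditions yield this value. It then remains to check those conditions for Algorithm 1.

#### 3.2.1 Useful Lemmas

**Lemma 2.** *Let $S\subseteq S'$.*

*(a) $0\le\ell(i\mid S')\le\ell(i\mid S)$, and $g(S)=\sum_{i\in S}\ell(i\mid S)$.*

*(b) $0\le g(S')-g(S)\le\sum_{i\in S'\setminus S}\ell(i\mid S')$.*

*(c) $0\le u(S')-u(S)\le(\kappa-1)(g(S')-g(S))$. In particular, $g\le f\le\kappa g$.*

*Proof.* Inversion reverses the order of positive definite matrices, and $g(S)=\operatorname{tr}((M_S-\Sigma^{-1})M_S^{-1})$. This gives (a), and (a) gives the upper bound in (b).

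Put $D=M_S^{-1}-M_{S'}^{-1}\succeq0$. The increment of $f$ is $\operatorname{tr}D$, and that of $g$ is $\operatorname{tr}(\Sigma^{-1}D)$. The remaining claims follow from $\kappa^{-1}I\preceq\Sigma^{-1}\preceq I$. ∎

For $F/\kappa\le G\le F$, define
$$\Gamma(F,G,C)=\sup_{0<\tau\le1}\Big\{\big(F-G-(\kappa-1)N\big)_++(1-\tau)(G-N)_+\Big\},\qquad N=C/\tau. \tag{1}$$
Both terms vanish when $N\ge G$, because $F-G\le(\kappa-1)G$.

**Lemma 3.** $\displaystyle\min_{F/\kappa\le G\le F}\Gamma(F,G,C)=\Pi_\kappa(F,C)$.

*Proof.* If $C=0$, both sides equal $F$. If $F\le\kappa C$, the choice $G=F/\kappa$ gives zero.

Now let $F>\kappa C>0$, so that $G>C$. We may restrict (1) to $C\le N\le G$. Then $\Gamma=\max\{\Gamma_1,\Gamma_2\}$, where
$$\Gamma_1=\max_N\,(1-C/N)(G-N)=(\sqrt G-\sqrt C)^2,$$
$$\Gamma_2=\max_N\,\Big(F+C-\kappa N-\frac{GC}N\Big)=\begin{cases}F-G-(\kappa-1)C,&G\le\kappa C,\\ F+C-2\sqrt{\kappa GC},&G\ge\kappa C.\end{cases}$$
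As $G$ grows, $\Gamma_1$ increases and $\Gamma_2$ decreases. The second maximized expression exceeds the first by $F-G-(\kappa-1)N$. This is nonnegative at $G=F/\kappa$ and nonpositive at $G=F$. Hence the minimum is a common value $P=\Gamma_1=\Gamma_2$.

Substituting $G=(\sqrt P+\sqrt C)^2$ gives
$$F=\begin{cases}2P+2\sqrt{PC}+\kappa C,&\sqrt P\le(\sqrt\kappa-1)\sqrt C,\\ P+2\sqrt{\kappa PC}+(2\sqrt\kappa-1)C,&\text{otherwise.}\end{cases}$$
The two branches meet at $F=(3\kappa-2\sqrt\kappa)C$. Solving each for $\sqrt P$ gives $P=\Pi_\kappa(F,C)$. ∎

For the rest of this section fix $T$, and write $F=f(T)$, $G=g(T)$ and $C=c(T)$.

**Lemma 4.** *Suppose that for each price vector $p$ of Algorithm 1 there is a random set $S$ with*
$$\mathbb E\,p(S)\le\mathbb E\,g(S)+\delta F, \tag{2}$$
$$\mathbb E\,[g(S\cup T)-g(S)]\le(1+2\delta)p(T)+2\delta F. \tag{3}$$
*Then one of these sets, or $\emptyset$, has expected profit at least $\Gamma(F,G,C)-\epsilon F$.*

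*Proof.* Fix $\tau^*\in(0,1]$ and put $N=C/\tau^*$. If $N\ge G$, the empty set attains the value of (1) at $\tau^*$. So assume $N<G\le F$.

Take a grid point $\tau\in[\tau^*,\tau^*+\delta]$ and its set $S$. Then $p(T)\le N/(1-\delta)$, so the right side of (3) is at most $N+8\delta F$. The functions $g$ and $u$ are nonnegative and monotone. By (3) and Lemma 2(c),
$$\mathbb E\,g(S)\ge G-N-8\delta F,$$
$$\mathbb E\,u(S)\ge\big(F-G-(\kappa-1)N\big)_+-8(\kappa-1)\delta F.$$
Since $c\le\tau p$, inequality (2) gives $\mathbb E\,c(S)\le\tau\,\mathbb E\,g(S)+\delta F$. Therefore
$$\begin{aligned}\mathbb E\,h(S)&\ge\mathbb E\,u(S)+(1-\tau)\,\mathbb E\,g(S)-\delta F\\&\ge\big(F-G-(\kappa-1)N\big)_++(1-\tau^*)(G-N)-10\kappa\delta F.\end{aligned}$$
Take the supremum over $\tau^*$ and use $10\kappa\delta\le\epsilon$. ∎

#### 3.2.2 Proof of Theorem 1

There are $R/\delta$ rounds of $O(n)$ evaluations each, which gives the stated count.

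**Case 1: some singleton has profit at least $F$.** The theorem holds because $\Pi_\kappa(F,C)\le F$.

**Case 2: every singleton has profit less than $F$.** Fix $\tau$. A live $i$ has $f(\{i\})\ge\ell(i\mid\emptyset)\ge p_i$ and $c_i\le(1-\delta)p_i$. Thus $h(\{i\})\ge\delta p_i$, and so $p_i\le F/\delta$.

Consider one live $i$ and omit its subscript. The update gives $1+o^{t+1}=(1+o^t)(1+\eta y^t(a^t-1))$. Hence, on every run,
$$\eta\sum_t y^t(a^t-1)\ge\ln\frac{1+o^{R+1}}{1+o^1}. \tag{4}$$
The right side is at least $-o^1$, and $\eta R\ge1/\delta$. This gives
$$\frac1R\sum_t y^t(a^t-1)\ge-\frac{\delta^2}{n}. \tag{5}$$
The right side of (4) is also at least $\ln(o^{R+1}/(1+o^1))$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $|a^t-1|\le1/\delta$, this is at least
$$-\ln(1+n/\delta)+\eta\sum_t(a^t-1)-R\eta^2/\delta^2.$$
Rearranging yields $\frac1R\sum_t(1-y^t)(a^t-1)\le2\delta$, and so
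$$\frac1R\sum_t(1-y^t)\,a^t\le1+2\delta. \tag{6}$$
If $p_i>0$ and $i$ is not live, then (6) holds with $y^t=0$, because $a^t\le1$.

Given the earlier rounds, $a_i^t$ depends only on $S_t\setminus\{i\}$. It is therefore independent of the event $i\in S_t$. So we may replace $y_i^t$ by $\mathbf 1[i\in S_t]$ when taking expectations in (5) and (6).

Choose $t$ uniformly from $[R]$, and put $S=S_t$ and $a_i=a_i^t$. By Lemma 2(a) and (5),
$$\mathbb E[g(S)-p(S)]\ge\sum_{i\text{ live}}p_i\,\mathbb E\big[\mathbf 1[i\in S](a_i-1)\big]\ge-n\cdot\frac F\delta\cdot\frac{\delta^2}n=-\delta F.$$
This is (2).

For $i\in T\setminus S$ we have
$$\ell(i\mid S\cup T)\le\min\{\ell(i\mid S),\ell(i\mid T)\}\le a_i\big(p_i+\delta\,\ell(i\mid T)\big),$$
because either $a_ip_i=\ell(i\mid S)$ or $a_i\delta=1$. Lemma 2(b) and (6) now give
$$\mathbb E[g(S\cup T)-g(S)]\le(1+2\delta)(p(T)+\delta G),$$
which implies (3). The algorithm returns a set at least as profitable as $S$ and $\emptyset$, so Lemmas 4 and 3 complete the proof. ∎

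#### 3.2.3 Approximation Guarantees for Scalar Measurements

Scalar measurements allow a deterministic algorithm, and a better bound when costs are small. Both results are proved in Appendix A.

**Theorem 5.** *For scalar measurements, $I\preceq\Sigma\preceq\kappa I$ and $\epsilon\in(0,1)$, a deterministic algorithm returns $\tilde S$ with*
$$h(\tilde S)\ge\Pi_\kappa(f(T),c(T))-\epsilon f(T)\quad\text{for every }T.$$
*It makes $O(n(\kappa/\epsilon)^4\log(2+n\rho))$ evaluations, each using $O(d^2)$ arithmetic operations.*

**Theorem 6.** *For scalar measurements, $I\preceq\Sigma\preceq\kappa I$ and $\epsilon\in(0,1)$, a deterministic algorithm returns $\tilde S$ with*
$$h(\tilde S)\ge h(T)-\sqrt{2\kappa f(T)c(T)}-\epsilon\quad\text{for every }T.$$
*Its running time is polynomial in the input length and $\log(1/\epsilon)$.*

## 4 The Hardness Results

**Theorem 7.** *Fix a rational $\kappa\ge1$, a ratio $x>0$ and $\epsilon>0$. There is a constant $r$ for which the following holds. Given a number $F>0$ and an instance with $I\preceq\Sigma\preceq\kappa I$, equal costs and at most $r$ outputs per measurement, it is NP-hard to distinguish between:*

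- *some $T$ has $f(T)\ge F$ and $c(T)\le xF$;*
- *every $S$ has $h(S)\le\Pi_\kappa(F,xF)+\epsilon F$.*

**Theorem 8.** *Fix a rational $\kappa\ge1$ and $0\le\alpha<\sqrt2$. Unless P = NP, no polynomial-time algorithm for scalar measurements with $I\preceq\Sigma\preceq\kappa I$ guarantees*
$$h(\tilde S)\ge h(T)-\alpha\sqrt{\kappa f(T)c(T)}-1\quad\text{for every }T.$$

In both reductions, the entries have polynomial bit length but exponential magnitude. The gap is a constant fraction of $\operatorname{tr}\Sigma$, so guarantees in expectation are also excluded unless NP = RP.

### 4.1 Overview and Techniques

We split the coordinates into $L$ blocks of size $m$. An output of *level* $l$ reads one coordinate of block $l$, mixed with much stronger interference from all earlier blocks.

A consistent labeling of a Label Cover instance makes this interference low-rank, so it can be cancelled. Without such a labeling, the outputs reveal the blocks in order. To learn much about the blocks after block $j$, one must buy more than $jm$ outputs of level above $j$. We choose the prior variances of the blocks so that every stopping point has profit essentially bounded by (1).

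**Lemma 9.** *Fix $L$ and $w_1,\dots,w_L\in\{1,\kappa\}$. From a 3SAT formula one can compute in polynomial time an integer $m$, a set $\mathcal I$, and vectors $x_{i,l}\in\mathbb Z^{Lm}$ for $(i,l)\in\mathcal I\times[L]$, with the following properties. Let $\Sigma=\bigoplus_l w_lI_m$, and let $f(Q)$ be the variance reduction of the outputs indexed by $Q$.*

*(a) If the formula is satisfiable, there is $O\subseteq\mathcal I$ of size $m$ such that, for every $J\subseteq[L]$,*
$$f(O\times J)\ge m\Big(\sum_{l\in J}w_l-1\Big).$$

*(b) Otherwise, whenever $0\le j\le L$ and at most $jm$ members of $Q$ have level above $j$,*
$$f(Q)\le m\Big(\sum_{l\le j}w_l+1\Big).$$

### 4.2 Proof of Lemma 9

We use the PCP theorem with parallel repetition (Arora et al., 1998; Raz, 1998). For each fixed $\nu>0$, it maps a formula in polynomial time to a bipartite graph with edge set $E_0$, a constant-size alphabet, and a set of allowed label pairs for each edge. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than $\nu|E_0|$ edges.

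Put $B=\lceil4\kappa L\rceil$, and choose $\nu$ with $(2LB+1)\nu^{1/3}\le1/(2\kappa L)$. Let $r_v$ be the degree of $v$ in $E_0$. Let $E$ contain $B$ copies of each edge, and put $m=|E|$ and $d=Lm$. The coordinates of each block are indexed by $E$.

Let $\mathcal I$ consist of all pairs of an edge in $E$ and an allowed label pair for it, numbered by distinct positive integers. An index $i$ has an edge $e(i)$ and *touches* two vertex-label pairs.

**Polynomials.** For each level $l$ and each vertex-label pair $(v,\sigma)$, reserve $r_v$ powers of a variable $Y$. These reserved sets are disjoint, and they use consecutive exponents starting at zero.

For each of the two pairs $(v,\sigma)$ touched by $i$, the polynomial $\varphi_{i,l}$ has coefficients $1,i,\dots,i^{r_v-1}$ on the powers reserved for $(l,v,\sigma)$. Its other coefficients are zero. Let $H$ be the largest coefficient sum of these polynomials, and put $\xi=d!\,H^d+2$.

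**Claim 10.** *For $s\le d$, the map $\varphi\mapsto(\varphi(\xi),\varphi(\xi^2),\dots,\varphi(\xi^s))$ is injective on the span of any family of at most $s$ of the $\varphi_{i,l}$.*

*Proof.* Choose a basis $\varphi_1,\dots,\varphi_k$ from the family, and consider $D(Y)=\det(\varphi_b(Y^a))_{a,b\le k}$. An invertible change of basis multiplies $D$ by a nonzero constant, and can make the degrees strictly increasing, say $d_1<\dots<d_k$. The term of a permutation $\pi$ then has degree $\sum_a a\,d_{\pi(a)}$. This is maximal only for the identity, so $D\ne0$.

In the original basis, $D$ has integer coefficients of absolute value at most $d!\,H^d$. By Cauchy's root bound, $D(\xi)\ne0$. ∎

**Outputs.** Define $b_{i,l}\in\mathbb Z^d$ as follows:

- its coordinate $s\le(l-1)m$ equals $\varphi_{i,l}(\xi^s)$;
- in block $l$, it is the unit vector of $e(i)$;
- in later blocks, it is zero.

Obtain $x_{i,l}$ by multiplying block $k$ of $b_{i,l}$ by $\omega^{2(l-k)+1}$, for every $k$. The integer $\omega\ge2L$ is fixed below.

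**Part (a).** Let $O$ contain, for each edge, the index that agrees with a satisfying labeling. Identify $\mathbb R^O$ with block $l$.

The polynomials $\varphi_{i,l}$ with $i\in O$ use only $\sum_vr_v=2m/B$ powers. Hence the space
$$K_l=\Big\{\lambda\in\mathbb R^O:\ \sum_{i\in O}\lambda_i\varphi_{i,l}=0\Big\}$$
has dimension at least $(1-2/B)m$. For $\lambda\in K_l$, the vector $\sum_i\lambda_ix_{i,l}$ equals $\omega\lambda$ in block $l$ and vanishes elsewhere. It follows that $\sum_{i\in O}x_{i,l}x_{i,l}^\top\succeq\omega^2P_l$, where $P_l$ is the orthogonal projection onto $K_l$. Therefore
$$f(O\times J)\ge\sum_{l\in J}(1-2/B)\,m\,(w_l-\omega^{-2})\ge m\Big(\sum_{l\in J}w_l-1\Big).$$

**Part (b).** Fix $Q$ and $j$ as in the statement, and a level $l>j$. Let $Q'$ consist of the members of $Q$ of level at least $l$. Then $|Q'|\le jm\le(l-1)m$.

Call $(v,\sigma)$ *heavy* if more than $r_v$ members of $Q$ of level $l$ touch it. Call an edge *covered* if one of its allowed label pairs is heavy at both ends.

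**Claim 11.** *At most a $1/(2\kappa L)$ fraction of the edges are covered.*

*Proof.* Let $n_v$ be the number of heavy labels at $v$. Then $\sum_vr_vn_v\le2Lm=2LB|E_0|$. So at most a $2LB\nu^{1/3}$ fraction of the edges have an endpoint with $n_v>\nu^{-1/3}$.

Give each vertex a uniformly random heavy label, or any label if it has none. Every other covered edge is then satisfied with probability at least $\nu^{2/3}$. These edges therefore form at most a $\nu^{1/3}$ fraction. The claim follows from the choice of $\nu$. ∎

Let $e$ be an uncovered edge, and let $s$ be its coordinate in block $l$. We seek a vector $\zeta$ that equals $1$ at $s$, is otherwise supported on the first $l-1$ blocks, and satisfies
$$\langle b_q,\zeta\rangle=0\qquad\text{for all }q\in Q'. \tag{7}$$
Such a vector exists if every combination $\sum_{q\in Q'}\lambda_qb_q$ that vanishes on the first $l-1$ blocks also vanishes at $s$.

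For such a combination, Claim 10 gives $\sum_q\lambda_q\varphi_q=0$. Different levels use different powers, so this identity holds for each level separately.

- The levels above $l$ contribute $\sum\lambda_q\varphi_q(\xi^s)=0$ at $s$.
- Every member $q$ of level $l$ on the edge $e$ touches some pair $(v,\sigma)$ that is not heavy. The at most $r_v$ Vandermonde vectors on that pair are linearly independent, so $\lambda_q=0$.

Thus (7) is solvable. By Cramer's rule it has a solution with entries at most $Z=d!\,\beta^d$ in absolute value, where $\beta$ is the largest entry of any $b_q$.

Obtain $z$ by multiplying block $k$ of $\zeta$ by $\omega^{-2(l-k)}$. For an output $q$ of level $l'$,
$$\langle x_q,z\rangle=\omega^{2(l'-l)+1}\langle b_q,\zeta\rangle.$$
This is zero for $q\in Q'$. For $l'<l$ it has absolute value at most $d\beta Z/\omega$. Hence
$$z^\top M_Qz\le\frac1{w_l}+\frac{dZ^2}{\omega^4}+\frac{L|\mathcal I|(d\beta Z)^2}{\omega^2}\le\frac1{w_l}+\frac1{2L\kappa^2},$$
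where we choose $\omega$ large enough for the last inequality. This choice does not depend on $Q$. The numbers $H,\xi,\beta,Z,\omega$ all have polynomial bit length.

By the Cauchy–Schwarz inequality,
$$(M_Q^{-1})_{ss}\ge\frac{z_s^2}{z^\top M_Qz}\ge w_l-\frac1{2L}.$$
So the uncovered coordinates of block $l$ contribute at most $m/(2L)$ to $f(Q)$. By Claim 11, so do the covered ones. The blocks above $j$ therefore contribute at most $m$ in total. The other blocks contribute at most their prior variance $m\sum_{l\le j}w_l$. ∎

### 4.3 Proof of Theorem 7

The case $x>1/\kappa$ follows from the case $x=1/\kappa$, so assume $x\le1/\kappa$.

The functions $\Gamma$ and $\Pi_\kappa$ are homogeneous, and continuous for $C>0$. Take a minimizer from Lemma 3 for a ratio slightly below $x$, scale it up, and round. This gives integers $G\ge C\ge1$ and $0\le k\le G$ such that $F'=G+(\kappa-1)k$ satisfies
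$$C\le x(F'-1),\qquad\Gamma(F',G,C)+\kappa+1\le\big(\Pi_\kappa(1,x)+\epsilon\big)(F'-1). \tag{8}$$

Take $G$ *active* levels. The last $k$ of them have weight $\kappa$, and the others have weight $1$. Immediately before the last $C$ active levels, insert $\lceil CF'\rceil$ *inactive* levels of weight $1$.

Apply Lemma 9 with these weights. Measurement $i\in\mathcal I$ consists of the outputs $x_{i,l}$ at all active levels, and it costs $C$. Put $r=G$ and $F=(F'-1)m$.

If the formula is satisfiable, then $f(O)\ge F$ and $c(O)=Cm\le xF$.

Suppose it is not, and let $|S|=tm>0$. Let $N_j$ be the number of active levels above $j$. Take the largest $j$ with $tN_j>j$, and write $N=N_j$. Such a $j$ exists because $tN_0>0$, and $j<L$ because $N_L=0$.

Lemma 9(b) applies at $j+1$, and $c(S)\ge Cjm/N$. The first $j$ levels have total weight $j+(\kappa-1)(k-N)_+$. Hence
$$\frac{h(S)}m\le\big(F'-G-(\kappa-1)N\big)_++j\Big(1-\frac CN\Big)+\kappa+1. \tag{9}$$

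**Case 1: $N>C$.** No inactive level has been reached, so $j=G-N$. The first two terms of (9) are the value of (1) at $\tau=C/N$.

**Case 2: $N=C$.** The second term is zero, and the first is the value of (1) at $\tau=1$.

**Case 3: $N<C$.** All inactive levels have been passed, so $j\ge CF'$. The second term is at most $-j/C\le-F'$. The first two terms therefore have a nonpositive sum.

In every case $h(S)\le m(\Gamma(F',G,C)+\kappa+1)$. By (8), this is at most $\Pi_\kappa(F,xF)+\epsilon F$. ∎

### 4.4 Proof of Theorem 8

Let $k$ be a large constant. Apply Lemma 9 with $k^2$ levels of weight $1$ followed by $k$ levels of weight $\kappa$. Each output is now a separate scalar measurement. Outputs of the first $k^2$ levels are free, and an output of level $k^2+s$ costs $\kappa s/k^2$.

Suppose the formula is unsatisfiable, and fix $S$. Take the least $s\ge0$ such that at most $(k^2+s)m$ members of $S$ have level above $k^2+s$. By Lemma 9(b), $f(S)\le(k^2+\kappa s+1)m$. If $s\ge1$, then more than $k^2m$ members have level at least $k^2+s$, so $c(S)\ge\kappa sm$. In either case,
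$$h(S)\le(k^2+1)m.$$

Suppose the formula is satisfiable, and take $T=O\times[L]$. Then
$$k^2+\kappa k-1\le\frac{f(T)}m\le k^2+\kappa k,\qquad\frac{c(T)}m=\frac{\kappa(k+1)}{2k}\le\kappa.$$
It follows that $\sqrt{\kappa f(T)c(T)}\le m\kappa(k+\kappa)/\sqrt2$. The assumed guarantee gives profit at least
$$m\big(k^2+(1-\alpha/\sqrt2)\,\kappa k-O_\kappa(1)\big).$$
For large $k$ this exceeds $(k^2+2)m$, so the algorithm decides satisfiability. ∎

On these instances $c(T)\ln(f(T)/c(T))=O_\kappa(m\log k)$. So it is also NP-hard to attain the ROI bound against every $T$.

## 5 Conclusion

For vector-valued measurements of unrestricted signal-to-noise ratio, $\Pi_\kappa$ is the optimal profit guarantee for Bayesian A-optimal design. For fixed $\kappa$ and accuracy, nearly linearly many evaluations attain it. Three questions remain open: the whole curve for scalar measurements, a deterministic algorithm attaining $\Pi_\kappa$ for vector-valued measurements, and the optimal profit when both $\kappa$ and the signal-to-noise ratio are bounded.

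## Appendix A: Algorithms for Scalar Measurements

For a scalar measurement $i\notin S$, put $b=x_i^\top M_S^{-1}x_i$. The rank-one update formulas give
$$\ell(i\mid S)=\frac b{1+b}<1,\qquad\frac{\det M_{S\cup\{i\}}}{\det M_S}=\frac1{1-\ell(i\mid S)}. \tag{10}$$
They also maintain $M_S^{-1}$ with $O(d^2)$ operations per insertion or deletion.

### A.1 Proof of Theorem 5

**The Algorithm.** Let $\Lambda=1+\ln(1+n\rho)$ and $R=\lceil\Lambda/\delta^3\rceil$. For each price vector $p$ of Algorithm 1, start from $S=\emptyset$ and perform $R$ rounds. Round $t$ has two passes.

1. Scan $V\setminus S$, and add $i$ if $\ell(i\mid S)>(1+\delta)p_i$ for the current $S$. Call the result $S_t^+$.
2. Scan $S$, and delete $i$ if $\ell(i\mid S)<p_i$ for the current $S$. Call the result $S_t$.

Return the most profitable of $\emptyset$ and all the sets $S_t$. This takes $O(nR/\delta)$ evaluations.

**Analysis.** Fix $T$ and put $F=f(T)$. Scores only fall during the first pass and only rise during the second. Hence:

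- $\ell(i\mid S_t^+)\le(1+\delta)p_i$ for $i\notin S_t^+$;
- $\ell(i\mid S_t^+)\le p_i$ for $i\in S_t^+\setminus S_t$;
- $\ell(i\mid S_t)\ge p_i$ for $i\in S_t$.

By Lemma 2, these give $p(S_t)\le g(S_t)$ and
$$g(S_t\cup T)-g(S_t)\le g(S_t^+\cup T)-g(S_t)\le(1+\delta)p(T)+p(S_t^+\setminus S_t). \tag{11}$$
Since $c\le(1-\delta)p$, we also have $h(S_R)\ge\delta g(S_R)$. If $h(S_R)\ge F$ for some price vector, we are done. So assume $g(S_R)\le F/\delta$ for all of them.

Every added element has $p_i<1$, so we can define the potential
$$\Psi(S)=\ln\det(\Sigma M_S)+\sum_{i\in S}\ln(1-p_i).$$
It starts at zero. By (10), deletions increase it, and adding $i$ increases it by
$$\ln\frac{1-p_i}{1-\ell(i\mid S)}\ge\ell(i\mid S)-p_i\ge\delta p_i.$$
The total price of all deletions is at most that of all additions, and hence at most $\Psi(S_R)/\delta$.

Let $\lambda_j\in[0,n\rho]$ be the eigenvalues of $\Sigma^{1/2}\big(\sum_{i\in S_R}x_ix_i^\top\big)\Sigma^{1/2}$. From $\ln(1+\lambda)\le\lambda$ we get $\ln(1+\lambda)\le(1+\ln(1+\lambda))\frac\lambda{1+\lambda}$. Therefore
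$$\Psi(S_R)\le\sum_j\ln(1+\lambda_j)\le\Lambda\,g(S_R)\le\Lambda F/\delta.$$
So some round has $p(S_t^+\setminus S_t)\le\Lambda F/(\delta^2R)\le\delta F$. By (11), its set $S_t$ satisfies (2) and (3). Lemmas 4 and 3 finish the proof. ∎

### A.2 Proof of Theorem 6

For $z\in[0,1]^V$, put
$$M_z=\Sigma^{-1}+\sum_iz_ix_ix_i^\top,\qquad f(z)=\operatorname{tr}(\Sigma-M_z^{-1}),\qquad c(z)=\sum_ic_iz_i.$$
The function $f(z)$ is concave. Following Dereziński et al. (2020), define
$$\mu_z(S)=\frac{\det M_S}{\det M_z}\prod_{i\in S}z_i\prod_{i\notin S}(1-z_i).$$
Both $\det M_z$ and $\det M_z\cdot\operatorname{tr}M_z^{-1}=\frac d{dt}\det(M_z+tI)\big|_{t=0}$ are affine in each $z_i$. Hence $\mu_z$ is a probability distribution, and
$$\mathbb E_{\mu_z}f(S)=f(z),\qquad\Pr_{\mu_z}[i\in S]=z_i+z_i(1-z_i)\,x_i^\top M_z^{-1}x_i. \tag{12}$$
Conditioning on whether $i\in S$ replaces $z_i$ by $1$ or $0$. So (12) and the method of conditional expectations find, in deterministic polynomial time, a set of profit at least $\mathbb E_{\mu_z}h(S)$.

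**The Algorithm.** For each $\tau\in\{0\}\cup\{c_i:c_i\le1\}$, maximize the concave function
$$(1-\tau)f(z)-c(z)$$
over all $z\in[0,1]^V$ supported on $\{i:c_i\le\tau\}$. The ellipsoid method does this to additive accuracy $\epsilon$ in the stated time. Round each solution as above, and return the best of these sets and $\emptyset$.

**Analysis.** As in Lemma 2, $\sum_iz_ix_i^\top M_z^{-1}x_i\le f(z)$. By (12), every feasible $z$ therefore satisfies
$$\mathbb E_{\mu_z}h(S)\ge(1-\tau)f(z)-c(z).$$

Fix $T$ with $F=f(T)$ and $C=c(T)$. Let $n_\tau$ count the members of $T$ that cost more than $\tau$. By Lemma 2 and (10), deleting them loses at most $\kappa n_\tau$ in utility. The indicator vector of the remaining members is feasible, so
$$h(\tilde S)\ge F-C-(\tau F+\kappa n_\tau)-\epsilon. \tag{13}$$
This holds for every $\tau\in[0,1]$, since lowering $\tau$ to the nearest value tried leaves $n_\tau$ unchanged.

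If $F\le2\kappa C$, the empty set meets the claimed bound. If $C=0$, use (13) with $\tau=0$.

Otherwise put $\tau_0=\sqrt{2\kappa C/F}\in(0,1)$. Since $\int_0^\infty n_\tau\,d\tau=C$, the average of $\tau F+\kappa n_\tau$ over $[0,\tau_0]$ is at most
$$\frac{\tau_0F}2+\frac{\kappa C}{\tau_0}=\sqrt{2\kappa FC}.$$
Together with (13), this proves the theorem. ∎
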